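# Distribution-Free Limits on the Probability of Zero Leave-One-Out Error for Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint distribution of the actual and leave-one-out errors of Linear Discriminant Analysis (LDA) has been studied in detail for Gaussian populations. This paper asks what remains true without the Gaussian assumption, for the most favorable outcome, a leave-one-out estimate of zero. We consider LDA with known covariance matrix, equal priors, and $n/2$ training points from each class. The populations and the dimension are arbitrary and may depend on $n$. The worst-case probability of a zero estimate has a threshold at Bayes error $1/4$. For any fixed Bayes error level below $1/4$, it stays bounded away from zero as $n$ grows. For any fixed level above $1/4$, including identical populations, it equals $\exp(-n^{1/2+o(1)})$. A zero estimate can also occur, with probability bounded away from zero, together with an actual error exceeding any given number below $1/2$. The lower bounds come from explicit populations. The upper bound rests on an inverse theorem for quadratic functions with many local maxima on the discrete cube.

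**Keywords:** Error Estimation, Linear Discriminant Analysis, Nearest Mean Classifier, Leave-One-Out, Distribution-Free Bounds, Bayes Error.

## 1 Introduction

A biomarker panel that makes no leave-one-out mistakes is a natural candidate to be reported and pursued. How much such a score proves depends on how often a poor panel can produce it. This is a question about the sampling distribution of the error estimator at the lower end of its range.

Zollanvari, Braga-Neto and Dougherty [1] computed the joint distribution of the actual error and the leave-one-out estimate for LDA with known covariance. Their formulas are exact for univariate Gaussian populations and approximate for multivariate ones. The derivation starts from the probability of no estimated errors, and it leads to upper bounds on the actual error given the estimate. Later work treats moments in growing dimension, again for Gaussian populations [2]. It is natural to ask how much of this can be extended to arbitrary populations.

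Existing distribution-free theory does not settle the question. Counting linearly separable labelings [3] gives exponentially small bounds when the dimension is small, and nothing once it exceeds the sample size. Devroye and Wagner [4] and Kearns and Ron [5] bound the leave-one-out deviation under stability or complexity conditions. Recent minimax results for cross-validation use the majority rule [6]. Cross-validation is known to be badly pessimistic for some high-dimensional configurations [7, 8]. It is also known that differences in scale can dominate a centroid classifier [9, 10], an effect that our first construction uses.

A second line of work is combinatorial. A labeling with zero leave-one-out error turns out to be a strict local maximum of a quadratic function on $\{-1,1\}^n$. Spink [11] proved that there are at most $\binom{n}{\lfloor n/2\rfloor}$ such maxima. This is the number of balanced labelings, so it gives no information here. Exponentially smaller counts are known for bounded-degree instances [12] and for independent Gaussian coefficients [13].

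The present paper determines the worst-case probability of a zero estimate, up to logarithmic factors in the exponent, at every Bayes error level other than $1/4$. To our knowledge, the threshold $1/4$, the exponent $\sqrt n$, and the dimension-free upper bound are all new.

Section 2 fixes the notation and states the main result. Sections 3 and 4 treat Bayes errors below and above $1/4$. Section 5 draws the consequences for bounding the actual error, and Section 6 concludes. The longer proofs are collected in the Appendix.

## 2 Mathematical Preliminaries

Let $n=2m\ge4$. The points $X_1,\dots,X_m$ are drawn from a population $\Pi_0$ on $\mathbb R^p$ and $X_{m+1},\dots,X_n$ from a population $\Pi_1$, all independently. Put $y_i=1$ in class 0 and $y_i=-1$ in class 1. For a fixed positive definite matrix $\Sigma$, the discriminant is

$$W(x)=\Big(x-\frac{\hat\mu_0+\hat\mu_1}{2}\Big)^T\Sigma^{-1}(\hat\mu_0-\hat\mu_1),$$

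where $\hat\mu_0,\hat\mu_1$ are the sample means. A point is assigned to class 0 when $W(x)\ge0$. With equal priors, the actual error and the Bayes error are

$$\varepsilon=\tfrac12\big[\Pi_0(W<0)+\Pi_1(W\ge0)\big],\qquad \varepsilon^*=\tfrac12\int\min(d\Pi_0,d\Pi_1).$$

Let $W^{(i)}$ be the discriminant computed without $X_i$. The leave-one-out estimate $\hat\varepsilon_l$ is the fraction of indices $i$ for which $W^{(i)}$ misclassifies $X_i$. Define

$$\pi_n(\beta)=\sup P(\hat\varepsilon_l=0),$$

where the supremum runs over all dimensions and all pairs of populations with $\varepsilon^*\ge\beta$ and a common nonsingular covariance matrix, which is used as $\Sigma$.

**Main Theorem.** *If $\beta<1/4$, then $\liminf_n\pi_n(\beta)>0$. If $1/4<\beta\le1/2$, then for all even $n\ge n(\beta)$,*

$$\exp\big(-C\sqrt{n\log n}\big)\le\pi_n(\beta)\le\exp\Big(-\frac{\sqrt n}{(\log n)^C}\Big),$$

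*where $C$ is an absolute constant.*

This follows from Theorems 1, 2 and 3 below.

Throughout, $C$ denotes absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $R_i$ for row $i$ of a matrix $R$. The *hollow Gram matrix* of a list of vectors is their Gram matrix with the diagonal set to zero.

After a linear change of variables we may take $\Sigma=I$, so that LDA is the nearest mean classifier. Let $\mu$ be the sample mean of the class containing $X_i$, and $\mu'$ the other sample mean. Deleting $X_i$ multiplies $X_i-\mu$ by $m/(m-1)$. Therefore

$$2y_iW^{(i)}(X_i)=\Delta(X_i)-\frac{2m-1}{(m-1)^2}|X_i-\mu|^2,\tag{1}$$

where

$$\Delta(x)=2y_iW(x)=|\mu'|^2-|\mu|^2+2\langle x,\mu-\mu'\rangle .$$

Let $\bar X$ be the mean of all $n$ points, and let $V=\frac1n\sum_i|X_i-\bar X|^2$.

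**Lemma 1.** *If $\hat\varepsilon_l=0$, then $V>0$ and, for every $i$,*

$$y_i\sum_{j\ne i}y_j\langle X_i-\bar X,X_j-\bar X\rangle\ge\frac{|X_i-\bar X|^2+V}{n+1}.\tag{2}$$

*Proof.* Put $x_i=X_i-\bar X$ and $S=\sum_jy_jx_j$. Then $\mu=\bar X+y_iS/n$ and $\mu'=\bar X-y_iS/n$. Nonnegativity of (1) rearranges to

$$y_i\langle x_i,S\rangle\ge\frac{n(n-1)}{n^2-2n+2}\Big(|x_i|^2+\frac{|S|^2}{n^2}\Big).$$

The leading factor is at least $1+1/(n+1)$. Summing over $i$ gives $|S|^2\ge nV$, and substituting this back gives (2). If $V=0$, every class 1 point would be misclassified. ∎

## 3 Small-Overlap Case

**Theorem 1.** *Let $\beta<1/4$ and $z<1/2$. There is $c=c(\beta,z)>0$ such that, for all large even $n$, each of the following holds for some pair of populations on $\mathbb R^{n^2+2}$ whose common covariance matrix is a multiple of $I$:*

*(a) $\varepsilon^*\ge\beta$ and $P(\hat\varepsilon_l=0)\ge c$;*

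*(b) $P(\hat\varepsilon_l=0,\ \varepsilon\ge z)\ge c$.*

*Proof.* See Appendix.

The populations are as follows. Fix $q\in(0,1/2)$ with $q>\max(2\beta,z)$, and set

$$b=\sqrt{\frac{1-2q}{8}},\qquad a=\frac1{2b},\qquad g=a(1-q)-b,\qquad r=\Big\lceil1+\frac{g^2}{b^2}\Big\rceil .$$

Take $\theta=0$ for part (a) and $\theta=b/2$ for part (b). Let $e_J$ be a uniformly random standard basis vector of $\mathbb R^{n^2}$. A point of the class with sign $y$ is drawn according to the following table.

| Type | Probability | Point in $\mathbb R\times\mathbb R\times\mathbb R^{n^2}$ |
|---|---|---|
| hard | $q$ | $(0,\ -y\theta/m,\ \sqrt m\,e_J)$ |
| easy | $1-q-r/m$ | $(a,\ y/\sqrt m,\ 0)$ |
| outlier | $r/m$ | $\frac mr(-g,\ yb,\ 0)$ |

A further component of mass $n^{-2}$, described in the proof, makes the covariances equal.

Hard points lie almost on the decision boundary. Deleting one shortens its class mean, which moves the boundary in its favor. This effect has order $1/m$ and the right sign because $q<1/2$. It would ordinarily be swamped by fluctuations of order $m^{-1/2}$ in the proportion of hard points. The outliers place each class mean where those fluctuations cancel to first order.

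## 4 Large-Overlap Case

Suppose for a moment that $\Pi_0=\Pi_1$. By Lemma 1, a zero estimate implies that the classes are linearly separated in the sample. Counting separable labelings gives $P(\hat\varepsilon_l=0)\le(n+1)^{p+2}2^{-n}$. One might expect an exponential bound to hold in every dimension, but it does not.

### 4.1 Lower Bound

Disjoint blocks with negative interactions give quadratic functions with many local maxima [12]. The next result realizes such blocks by independent sampling.

**Theorem 2.** *For all large even $n$, there is a distribution $\Pi$ in dimension at most $n^{3/2}$, with covariance a multiple of $I$, such that $\Pi_0=\Pi_1=\Pi$ gives*

$$P(\hat\varepsilon_l=0)\ge\exp\big(-C\sqrt{n\log n}\big).$$

*Proof.* Let $M=\lfloor m/3\rfloor$ and $B=\lceil\sqrt{m/\log m}\rceil$. In each of $B$ orthogonal copies of $\mathbb R^{M-1}$, take a centered regular simplex with $M$ unit vertices. Distinct vertices of a simplex have inner product $-\gamma$, where $\gamma=1/(M-1)\ge3/m$. Let $\Pi$ be uniform on all the vertices. Its covariance is $I/(B(M-1))$.

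Write $m=m_1+\dots+m_B$ with the parts as equal as possible. Consider the event that each class has $m_k$ points in simplex $k$, for every $k$, and that all $n$ points are distinct. The vector $(m_k)$ is a mode of a multinomial distribution with at most $(m+1)^B$ values, and $2m_k\le M/2$. The event therefore has probability at least

$$(m+1)^{-2B}\exp\Big(-\sum_k\frac{4m_k^2}{M}\Big)\ge\exp\big(-C\sqrt{n\log n}\big).$$

On this event, a sample point $x$ in simplex $k$ satisfies

$$\langle x,\mu\rangle=\frac{1-(m_k-1)\gamma}{m}\in\Big[0,\frac1m\Big],\qquad\langle x,\mu'\rangle=-\frac{m_k\gamma}{m}.$$

Averaging over a class gives $|\mu|^2=|\mu'|^2\le1/m$. Hence (1) is at least

$$\frac2m\Big(1+\frac3m\Big)-\frac{2m-1}{(m-1)^2}\Big(1+\frac1m\Big)=\frac1{m^2}+O(m^{-3})>0 .\qquad∎$$

### 4.2 Upper Bound

**Theorem 3.** *Let $\beta>1/4$. For all even $n\ge n(\beta)$, every dimension, every fixed positive definite $\Sigma$, and all populations with $\varepsilon^*\ge\beta$,*

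$$P(\hat\varepsilon_l=0)\le\exp\big(-\sqrt n/(\log n)^C\big).$$

*No moment assumptions are needed.*

*Proof.* See Appendix.

No such bound holds for the permutation distribution of an arbitrary fixed data set. To see this, take $m$ divisible by 6 and use all the vertices of $B=6$ simplices in the preceding proof. A fraction of order $n^{-5/2}$ of the balanced labelings then has zero leave-one-out error. The proof must therefore use the independence of the points as well as the symmetry of the labels.

It does so through three lemmas. The first is deterministic. It says that a matrix with many stable labelings is a low-rank matrix plus a matrix whose rows are controlled by a positive diagonal.

**Lemma 2.** *Let $N$ be large and $K\ge1$. Let $A$ be the hollow Gram matrix of vectors $x_1,\dots,x_N$ of norm at most 1. Let $h\in\mathbb R^N$ and $N^{-2}\le\gamma_i\le1$. Suppose that at least $e^{-K}2^N$ vectors $y\in\{-1,1\}^N$ satisfy*

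$$y_i\big(h_i+(Ay)_i\big)\ge\gamma_i\quad\text{for all }i.\tag{3}$$

*(a) There is a matrix $R$ with $\operatorname{rank}(A-R)\le CK\log^4N$ such that, for all $i$,*

$$\Big(1-\frac1{\log N}\Big)\gamma_i\le R_{ii}\le\sqrt N,\qquad|R_i|\le R_{ii}\log N .$$

*(b) The matrix $\sum_ix_ix_i^T$ has at most $CK\log^7N$ eigenvalues above $C\log N$.*

*Proof.* See Appendix.

The second lemma transfers structure from a rare sample to a typical one. It is a one-sided form of Marton's sequential coupling [14].

**Lemma 3.** *Let $0<\delta\le1/8$ and $N'=\lfloor(1-2\delta)N\rfloor$, and let $\Pi^N(\mathcal A)\ge e^{-K}$. One can couple $X\sim\Pi^N(\cdot\mid\mathcal A)$ with $Y\sim\Pi^{N'}$ so that $Y$ is a subsequence of $X$ once certain "unmatched" terms of $Y$ are deleted. The expected number of unmatched terms is at most $K/(2\delta)+Ne^{-2\delta^2N}$.*

*Proof.* See Appendix.

The low-rank part in Lemma 2 has a negative diagonal, whereas the inner product is a positive semidefinite kernel. The third lemma quantifies this conflict for independent points.

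**Lemma 4.** *Let $A$ be the hollow Gram matrix of $N\ge3$ i.i.d. vectors $Z_i$ of norm at most 1. Let $\ell\ge\log N$, $k\ge1$ and $N^{-2}\le\gamma\le1$. Suppose that a random matrix $R$ and random numbers $z_i\ge0$ satisfy $|R_{ii}|\le N$ and $|R_i|\le\ell(|R_{ii}|+z_i)$ for all $i$, and*

$$E\operatorname{rank}(A-R)\le k,\qquad E\sum_iz_i^2\le N\ell^2\gamma^2,\qquad E\,\#\{i:R_{ii}\ge\gamma\}\ge N/\ell .$$

*Then $\gamma\le C\ell^Ck^2/N^2$.*

*Proof.* See Appendix.

Lemma 1 supplies a margin $\gamma$ of order $1/n$, which accounts for the exponent $\sqrt n$. The vectors $X_i-\bar X$ are not independent, however, and replacing $\bar X$ by a fixed center uses up part of the margin. The condition $\beta>1/4$ guarantees that a positive part remains.

## 5 Bounds on the Actual Error Given a Zero Estimate

In [1], upper bounds on $\varepsilon$ are computed as functions of the observed estimate and the Gaussian parameters. Suppose that one seeks functions $z_n$ with $P(\varepsilon\le z_n(\hat\varepsilon_l))\to1$ uniformly over all dimensions and populations with common covariance $\Sigma$. Theorem 1(b) forces

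$$\liminf_n z_n(0)\ge1/2 .$$

In this uniform sense, even a perfect score cannot certify that the designed classifier beats chance by a fixed amount. In particular, the worst-case RMS of leave-one-out does not tend to zero.

A perfect score does certify something about the populations. Consider the procedure that declares $\varepsilon^*<\beta$ whenever $\hat\varepsilon_l=0$. Its worst-case probability of a false declaration is $\pi_n(\beta)$. This tends to zero for $\beta>1/4$ and does not for $\beta<1/4$.

Finally, suppose that $T$ prespecified panels of pure noise are screened. By Theorem 3 and a union bound, a zero estimate is unlikely to appear if $\log T\le\frac12\sqrt n/(\log n)^C$. By Theorem 2, one is likely to appear among suitable independent panels once $\log T$ is a large multiple of $\sqrt{n\log n}$.

## 6 Conclusion

For LDA with known covariance and equal, fixed class sizes, the distribution-free meaning of a zero leave-one-out estimate changes abruptly at Bayes error $1/4$. Below that value, the worst-case probability of the event does not vanish. Above it, the probability decays with exponent $n^{1/2+o(1)}$.

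The results are asymptotic. The extremal populations depend on $n$, and the constant in Theorem 1 is small. We have not determined the behavior at $\beta=1/4$ or the exact logarithmic factor, and we have not treated LDA with an estimated covariance matrix.

## Appendix

Besides elementary inequalities, we use three published results.

**(F1) Hanson–Wright inequality, moment generating form [15].** If $H$ is symmetric with zero diagonal and $y$ is uniform on $\{-1,1\}^N$, then $\log Ee^{ty^THy}\le Ct^2\|H\|_F^2$ for $|t|\le1/(C\|H\|)$.

In the next two, $\xi_1,\dots,\xi_N$ are i.i.d. centered vectors with $|\xi_i|\le1$ and $\|\operatorname{Cov}\xi_1\|\le\tau$.

**(F2) Bousquet's inequality [16].** For $S=|\sum_i\xi_i|$ and $t>0$,

$$P(S\ge ES+t)\le\exp\Big(-\frac{t^2}{2N\tau+4ES+2t/3}\Big).$$

**(F3) Rudelson's inequality [17], combined with symmetrization.** $E\|\sum_i\xi_i\xi_i^T\|\le C(N\tau+\log N)$ for $N\ge2$.

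### Proof of Theorem 1

Write the proportion of hard points in a class as $q+\delta$. Let $\mathcal E$ be the event that each class has exactly $r$ outliers and $|\delta|\le b^3/\sqrt m$, and that all hard points use different basis vectors.

The probability of exactly $r$ outliers in a class tends to $e^{-r}r^r/r!$. Given this, the number of hard points is binomial with mean $qm$, so the central limit theorem applies. The basis vectors are distinct with probability at least $1/2$. Hence $\liminf P(\mathcal E)>0$.

All estimates below are uniform on $\mathcal E$. The first two coordinates of a class mean are

$$b-\frac{ar}m-a\delta\qquad\text{and}\qquad y\Big[b_m-\delta\Big(\frac1{\sqrt m}+\frac\theta m\Big)\Big],$$

where $b_m\to b$ is deterministic. The remaining coordinates have squared norm $q+\delta$. Since $2ab=1$, the leading terms in $\delta$ cancel:

$$|\mu|^2=\omega_m+a^2\delta^2-\frac{2b\delta}{\sqrt m}+o(1/m),$$

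where $\omega_m\to q+2b^2$ is deterministic. As $b^2<1/8$, for large $m$ we get

$$\big||\mu|^2-|\mu'|^2\big|\le\frac{17b^4/4+o(1)}m\le\frac{b^2}m .$$

We now check that (1) is positive for each type of training point $x$.

*Hard points.* Here $2\langle x,\mu-\mu'\rangle=2-(4b\theta+o(1))/m$ and $|x-\mu|^2=m-2+q+2b^2+o(1)$. The subtracted term in (1) is

$$2-\frac{1-2q-4b^2+o(1)}m=2-\frac{4b^2+o(1)}m .$$

So (1) is at least $(3b^2-4b\theta-o(1))/m\ge(b^2-o(1))/m$.

*Easy points.* Here $\Delta(x)\ge(4b-4a^2b^3-o(1))/\sqrt m=(3b-o(1))/\sqrt m$. The subtracted term is $O(1/m)$.

*Outliers.* Here $\Delta(x)=(4b^2+o(1))m/r$. The subtracted term is $(2+o(1))(g^2+b^2)m/r^2\le(2b^2+o(1))m/r$.

Thus $\hat\varepsilon_l=0$ on $\mathcal E$. If $\theta=0$, the hard component is common to both classes, so $\varepsilon^*\ge q/2$. If $\theta=b/2$, a new hard point with an unused basis vector has $\Delta(x)\le(b^2-2b^2+o(1))/m<0$. It is misclassified, so $\varepsilon\ge q(1-1/n)$ on $\mathcal E$.

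It remains to equalize the covariances. Let $\Gamma_0,\Gamma_1$ be the present ones, and choose $s>\max_j\|\Gamma_j\|$. Mix into class $j$, with weight $n^{-2}$, a Gaussian with the same mean and with covariance $n^2(sI-(1-n^{-2})\Gamma_j)$. Both covariances become $sI$. With probability at least $1-1/n$, the new components are not sampled. The bounds on $\varepsilon^*$ and $\varepsilon$ lose only a factor $1-n^{-2}$. ∎

### Proof of Lemma 2

Write $\lambda=\log N$, and let $F$ be the set of solutions of (3).

*Step 1: a subgaussian measure on $F$.* We tilt the uniform measure on $F$ to control its covariance; Eldan [18] uses random tilts for a similar purpose. Let

$$\varphi(\theta)=\log\frac1{|F|}\sum_{y\in F}e^{\langle\theta,y\rangle}\le K+\frac{|\theta|^2}2,$$

and let $\theta$ maximize $\varphi(\theta)-|\theta|^2$. Then $\varphi(\theta)\ge|\theta|^2$, so $|\theta|^2\le2K$.

Let $\nu(y)\propto e^{\langle\theta,y\rangle}$ on $F$. Its mean is $b=2\theta$, so $|b|^2\le8K$. Its relative entropy with respect to the uniform measure on the cube is at most $K+\langle\theta,b\rangle-\varphi(\theta)\le3K$. Maximality of $\theta$ gives

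$$E_\nu e^{\langle u,y-b\rangle}\le e^{|u|^2}\quad\text{for all }u.\tag{4}$$

In particular, the covariance $\Gamma$ of $\nu$ satisfies $0\preceq\Gamma\preceq2I$.

Let $H$ be the off-diagonal part of $\Gamma$, so that $-I\preceq H\preceq2I$. For a small absolute constant $t$, the variational formula for relative entropy and (F1) give

$$t\big(\|H\|_F^2-8K\big)\le tE_\nu y^THy\le3K+Ct^2\|H\|_F^2 .$$

Hence $\|H\|_F^2\le CK$. Since $\Gamma_{ii}=1-b_i^2$, also $\|\Gamma-I\|_F^2\le CK$.

*Step 2: part (a).* Let $T$ equal $\Gamma^{-1}$ on the eigenspaces of $\Gamma$ with eigenvalue at least $1/2$, and zero on the others. Then $\|T\|\le2$, $\|T-I\|_F^2\le CK$, and $\Gamma T$ is an orthogonal projection of corank at most $CK$. Put $R=A\Gamma T$. Then $\operatorname{rank}(A-R)\le CK$ and $|R_i|\le|A_i|\le\sqrt N$.

All but $CK\lambda^4$ indices satisfy $|b_i|\le\lambda^{-2}$ and $|(T-I)e_i|\le\lambda^{-2}$. Fix such an index. Let

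$$f_i=h_i+(Ay)_i,\qquad m_i=E_\nu|f_i|\ge\gamma_i,\qquad w_i=E_\nu[f_i\,(y-b)].$$

The vector $w_i$ is row $i$ of $A\Gamma$. Since $y_i$ takes both signs on $F$, so does $f_i$, and therefore $|f_i|\le2N$.

For a unit vector $u$, (4) gives $\nu(|\langle u,y-b\rangle|>6\sqrt\lambda)\le2N^{-9}$. Splitting at this level and using Cauchy–Schwarz,

$$|\langle w_i,u\rangle|\le6\sqrt\lambda\,m_i+4N^{-7/2}\le7\sqrt\lambda\,m_i .$$

Thus $|R_i|\le14\sqrt\lambda\,m_i$. Since $f_iy_i=|f_i|$ on $F$,

$$R_{ii}=m_i-b_iE_\nu f_i+\langle w_i,(T-I)e_i\rangle=m_i\big(1+O(\lambda^{-3/2})\big).$$

The required inequalities follow for this row. Replace each of the other rows by $\gamma_ie_i^T$. This raises the rank by at most $CK\lambda^4$.

*Step 3: part (b).* Let $k=\lceil CK\lambda^4\rceil$ bound the rank of $L=A-R$. Split the indices into $O(\lambda)$ classes $J$, on each of which $\sigma\le R_{ii}<2\sigma$ for some $\sigma$. Let $G_J$ be the Gram matrix of a class. If $|J|\le16\lambda^2k$, its rank is at most $16\lambda^2k$.

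Otherwise, let $\Psi$ project onto the column space of the principal submatrix $L_J$. Since $L_{ii}=-R_{ii}$ and $G_J=L_J+R_J+\operatorname{diag}(|x_i|^2)$,

$$0\le\operatorname{tr}(\Psi G_J)\le-\sigma|J|+2\lambda\sigma\sqrt{k|J|}+k\le-\tfrac12\sigma|J|+k .$$

So $\sigma\le2k/|J|$, and $\|R_J\|_F^2\le4\lambda^2\sigma^2|J|\le k$. Hence $R_J$ has at most $k$ singular values above 1, and $G_J$ has at most $2k$ eigenvalues above 2.

In both cases, the quadratic form of $\sum_{i\in J}x_ix_i^T$ is at most 2 on the unit vectors of a subspace of codimension at most $16\lambda^2k$. Intersecting these subspaces proves (b). ∎

### Proof of Lemma 3

Let $f_j$ be the conditional density of $X_j$ given $X_1,\dots,X_{j-1}$, with respect to $\Pi$. At step $j$, couple $X_j$ maximally with a variable $Y_j^*$ that is blank with probability $\delta$ and otherwise has law $\Pi$. This law does not depend on the past, so the $Y_j^*$ are i.i.d.

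The conditional probability that $Y_j^*$ is neither blank nor equal to $X_j$ is

$$\int(1-\delta-f_j)_+\,d\Pi\le\frac1{4\delta}\int(1-f_j)_+^2\,d\Pi\le\frac1{2\delta}\int(f_j\log f_j-f_j+1)\,d\Pi .$$

By the chain rule for relative entropy, the expectations of the last integrals sum to $\log(1/\Pi^N(\mathcal A))\le K$.

Let $Y$ consist of the first $N'$ nonblank terms. If there are too few, complete it with independent draws. By Hoeffding's inequality, this happens with probability at most $e^{-2\delta^2N}$. ∎

### Proof of Lemma 4

In this proof, $f\lesssim g$ means $f\le C\ell^Cg$. Put $\kappa=k/N$. We may assume $\kappa\le1/(C\ell^C)$ with $C$ as large as needed, since otherwise the conclusion follows from $\gamma\le1$. After a random permutation of the indices, we may also assume that $(Z,R,z)$ is exchangeable. Write $w_i=|R_{ii}|+z_i$.

*Step 1: the scale $w_1$ essentially depends only on $Z_1$.* Split $\{2,\dots,N\}$ into two halves. Let $Z^1=Z$. Obtain $Z^2$ by resampling the first half, and $Z^3$ by then resampling the second half. For $a=1,2,3$, draw $(R^a,z^a)$ independently from its conditional law given $Z^a$.

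Consecutive samples agree on a set $J\ni1$ with $|J|\ge N/2$. On $J$, the matrix $R^a-R^{a+1}$ has expected rank at most $2k$. Call $i\in J$ discordant if

$$|R^a_{ii}-R^{a+1}_{ii}|>(w_i^a+w_i^{a+1})/3 .$$

Restrict $R^a-R^{a+1}$ to the $s$ discordant indices, and divide each row by its diagonal entry. The result has trace $s$ and squared Frobenius norm at most $9\ell^2s$. The standard inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$ shows that its rank is at least $s/(9\ell^2)$. By exchangeability within $J$, index 1 is discordant with probability at most $36\ell^2\kappa$.

If index 1 is not discordant, then $w_1^a\le2w_1^{a+1}+\frac32z_1^a$, and symmetrically. Put $\zeta=z_1^1+z_1^2+z_1^3$, where superscripts label the samples. Then $E\zeta^2\le9\ell^2\gamma^2$. Except with probability $72\ell^2\kappa$,

$$w_1^1\le4w_1^3+3\zeta\qquad\text{and}\qquad w_1^3\le4w_1^1+3\zeta .\tag{5}$$

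Attach to each $Z_i$ a mark $t_i$, drawn independently from the conditional law of $w_i$ given $Z_i$ alone. The pairs $(Z_i,t_i)$ are i.i.d., and $(Z,R,z,t_1)$ has the same law as $(Z^1,R^1,z^1,w_1^3)$.

*Step 2: reduction to a single scale.* We have $P(\zeta>6\ell^2\gamma)\le1/(4\ell^2)$. The second inequality in (5) therefore gives

$$P\big(R_{11}\ge\gamma,\ t_1\le46\ell^2R_{11}\big)\ge1/(2\ell).$$

Dividing $[\gamma,N]$ dyadically, we find a deterministic $\sigma\ge\gamma$ with $P(R_{11}\ge\sigma,\ t_1\le92\ell^2\sigma)\gtrsim1$. Set $\eta=\sigma/\sqrt\kappa$. The first inequality in (5) gives

$$E\min\{1,(w_1-4t_1)_+^2/\eta^2\}\lesssim\kappa .\tag{6}$$

Whenever $t_i>92\ell^2\sigma$, replace $Z_i$ by zero, and set row and column $i$ of $R$ to zero. The vectors remain i.i.d., and $\operatorname{rank}(A-R)$ does not increase. Next set to zero each row of $R$ with $w_i-4t_i>\eta$. By (6), the expected number of such rows is $\lesssim k$. Keeping the same names, and using (6) again, we now have

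$$E\operatorname{rank}(A-R)\lesssim k,\qquad E\|R\|_F^2\lesssim N\sigma^2,\qquad P(R_{11}\ge\sigma)\gtrsim1 .\tag{7}$$

*Step 3: an approximating kernel with negative diagonal.* Put $L=A-R$ and $d=\operatorname{rank}L+\|R\|_F^2/\eta^2$, so that $Ed\lesssim k$. By the Eckart–Young theorem, the eigenvalues $s_j$ of $A$, or of any principal submatrix, satisfy

$$\sum_j\min(1,s_j^2/\eta^2)\le d .\tag{8}$$

Define

$$Q=A^2(A^2+\eta^2I)^{-1},\qquad B=A(I-Q),\qquad M=(I+\mathrm iA/\eta)^{-1}=I-Q-\mathrm iB/\eta .$$

Then $\|M-I\|_F^2=\operatorname{tr}Q\le d$ and $\|B\|_F\le\eta\sqrt d$.

We have $B-R=L(I-Q)-RQ$. The first term has rank at most $d$ and Frobenius norm at most $\|B\|_F+\|R\|_F\le2\eta\sqrt d$. The second has nuclear norm at most $\|R\|_F\|Q\|_F\le\eta d$. So $B-R$ has nuclear norm at most $3\eta d$, and

$$E|B_{11}-R_{11}|\lesssim\eta\kappa=\sigma\sqrt\kappa .\tag{9}$$

Let $A_0$ be the hollow Gram matrix of $Z_3,\dots,Z_N$, and let $a(x)=(\langle x,Z_j\rangle)_{j\ge3}$. Define

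$$u(x,x')=a(x)^T(A_0^2+\eta^2I)^{-1}a(x'),\qquad g(x,x')=a(x)^TA_0(A_0^2+\eta^2I)^{-1}a(x').$$

The kernel $g$ is a regularized Nyström approximation of the inner product. Let $M_*$ be the leading $2\times2$ block of $M$. The Schur complement formula gives, for $i,j\in\{1,2\}$,

$$(M_*^{-1})_{ij}=\mathbf 1_{i=j}+u(Z_i,Z_j)+\frac{\mathrm i}\eta\big(A_{ij}-g(Z_i,Z_j)\big).\tag{10}$$

When $\chi=\|M_*-I\|_F^2\le1/4$, we have $M_*^{-1}=2I-M_*+O(\chi)$. Comparing with (10),

$$u(Z_1,Z_1)=Q_{11}+O(\chi),\qquad g(Z_1,Z_1)=-B_{11}+O(\eta\chi).$$

By exchangeability, $E\chi\lesssim\kappa$ and $EQ_{11}\lesssim\kappa$. Together with (7), (9) and Markov's inequality, this yields a deterministic $\Lambda\lesssim1$ such that, with probability $\gtrsim1$, the point $x=Z_1$ satisfies

$$-\Lambda\sigma\le g(x,x)\le-\sigma/2,\qquad u(x,x)\le\Lambda\kappa .\tag{11}$$

Call a point regular if it satisfies (11). This property depends only on the point and on $Z_3,\dots,Z_N$.

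*Step 4: accuracy off the diagonal.* We use the Ward identity for resolvents, $MM^*=\operatorname{Re}M$. It gives

$$\sum_{j\ne1}|M_{1j}|^2=\operatorname{Re}M_{11}-|M_{11}|^2\le|M_{11}|\,Q_{11}.$$

Here $M_{11}\ne0$, since $\operatorname{Re}M$ is positive definite. By exchangeability, $E[|M_{12}|^2/|M_{11}|]\lesssim k/N^2$.

Suppose that $Z_1$ and $Z_2$ are regular. The diagonal entries $d_1,d_2$ in (10) then have modulus at most 2. If $s$ is the off-diagonal entry,

$$\frac{|M_{12}|^2}{|M_{11}|}=\frac{|s|^2}{|d_2|\,|d_1d_2-s^2|}\ge\frac{\min(1,|s|^2)}{10}.$$

Put $D(x,x')=\langle x,x'\rangle-g(x,x')$. Since $\operatorname{Im}s=D(Z_1,Z_2)/\eta$,

$$E\big[\mathbf 1_{\{Z_1,Z_2\text{ regular}\}}\min\{1,D(Z_1,Z_2)^2/\eta^2\}\big]\lesssim k/N^2 .$$

By Markov's inequality and (8), we can fix $Z_3,\dots,Z_N$ so that three properties hold:

- the last bound holds conditionally;
- a new point is regular with probability $\gtrsim1$;
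- $A_0$ has $r\lesssim k$ eigenvalues of modulus above $\eta$.

*Step 5: positivity on a larger sample.* For two independent points conditioned to be regular, $E\min(1,D^2/\eta^2)\le\rho$ for some $0<\rho\lesssim k/N^2$. Draw $N_1=\lfloor1/(4\rho)\rfloor$ such points. For some outcome, the sum of $\min(1,D^2/\eta^2)$ over ordered pairs of distinct indices is at most $N_1/4$.

Delete one point from each pair with $|D|>\eta$. This leaves $N_2\ge N_1/2\gtrsim N^2/k$ points. On them, the off-diagonal part of $D$ has Frobenius norm at most $\eta\sqrt{N_2}$.

Regard $g$ and $u$ as matrices on these points. Write $g=T+T'$, where $T$ collects the eigenvalues of $A_0$ of modulus above $\eta$. Then $\operatorname{rank}T\le r$ and $T'\succeq-\eta u$. If $\Psi$ projects onto the range of $T$,

$$\operatorname{tr}(\Psi g)=\operatorname{tr}g-\operatorname{tr}\big((I-\Psi)T'\big)\le\operatorname{tr}g+\eta\operatorname{tr}u .$$

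The Gram matrix $G=g+D$ is positive semidefinite, and the diagonal entries of $D$ are at most $1+\Lambda\sigma$. By (11),

$$0\le\operatorname{tr}(\Psi G)\le-\tfrac12N_2\sigma+N_2\Lambda\eta\kappa+\eta\sqrt{rN_2}+r\Lambda\sigma+r .$$

Each of the three middle terms is $\lesssim N_2\sigma\sqrt\kappa$. Therefore $N_2\sigma/4\le r$, and $\gamma\le\sigma\lesssim k^2/N^2$. ∎

### Proof of Theorem 3

Choose $q>1/2$ and $\delta\in(0,1/8]$ with $q+2\delta\le2\beta$ and $6\delta<2q-1$. Put $N=\lceil qn\rceil$ and $N'=\lfloor(1-2\delta)N\rfloor$.

Suppose that $P(\hat\varepsilon_l=0)\ge e^{-K}$, where $K=\sqrt n/(\log n)^{C_0}$ and $C_0\ge3$. In this proof, $f\lesssim g$ means $f\le(\log n)^Cg$ for large $n$, with $C$ absolute and independent of $C_0$. Constants depending on $\beta$ are absorbed by taking $n$ large. We show that $n\lesssim K^2$, which is a contradiction for large $C_0$.

*Step 1: reduction to bounded i.i.d. points.* Since $\varepsilon^*\ge\beta$, the populations are mixtures that share a component of weight $2\beta$. Call a point common if it is drawn from this component. Except with probability $e^{-2\delta^2n}$, at least $(q+\delta)n$ points are common. One of them is then within $\sqrt{2V}$ of $\bar X$.

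We can therefore fix an index $i_0$ such that the following event $\mathcal E$ has probability at least $e^{-K}/(2n)$: the estimate is zero, at least $(q+\delta)n$ points are common, $X_{i_0}$ is common, and $|X_{i_0}-\bar X|^2\le2V$.

Rank the other common points by distance from $X_{i_0}$, breaking ties with independent uniform variables. Call the nearest $N$ inner, and let $\rho$ be the distance of the next one. On $\mathcal E$,

$$\tfrac12\delta n\rho^2\le\sum_i|X_i-X_{i_0}|^2\le3nV .\tag{12}$$

Given that $X_{i_0}$ is common and that there are enough common points, the inner indices form a uniformly random $N$-subset of the other indices. Let $N_0$ of them belong to class 0. By Hoeffding's inequality,

$$|N_0-N/2|\le1+2\sqrt{NK}\tag{13}$$

except with probability $2e^{-8K}$.

Now condition on the set of inner indices and on all data attached to the other points. We can choose the conditioning values so that (13) holds and $\mathcal E$ has conditional probability at least $e^{-2K}$. The inner points, renamed $X_1,\dots,X_N$, are then i.i.d. from a law $\Pi$ on the ball of radius $\rho$ about the point $X_{i_0}$.

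Let $\bar X_0$ be the value of $\bar X$ when all inner points sit at the center of this ball, so that $|\bar X-\bar X_0|\le\rho$. The constant $s=2\rho+|\bar X_0-X_{i_0}|$ bounds the distance from any point of the ball to any other, and to $\bar X$. It is positive, because (2) prevents a sample point from equaling $\bar X$ on $\mathcal E$. On $\mathcal E$ we also have $s\le3\rho+\sqrt{2V}$. Rescale so that $s=1$. By (12), $V\ge v_0$ on $\mathcal E$, where $v_0\in(0,1]$ depends only on $\beta$.

Define

$$\gamma(x)=\frac1{n+1}\Big(|x-\bar X|^2+\max\Big\{v_0,\ \frac1n\sum_{j\le N}|X_j-\bar X|^2\Big\}\Big).$$

Let $A$ be the hollow Gram matrix of $X_i-\bar X$, $i\le N$, and let $h_i=\sum_{j>N}y_j\langle X_i-\bar X,X_j-\bar X\rangle$. Let $F$ be the set of solutions of (3) with $\gamma_i=\gamma(X_i)$.

By Lemma 1, the true labeling lies in $F$ with probability at least $e^{-2K}$. By symmetry, so does each of its permutations. With (13), this gives

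$$E|F|\ge e^{-2K}\binom N{N_0}\ge2e^{-CK}2^N .$$

Hence the event $\mathcal A=\{|F|\ge e^{-CK}2^N\}$ satisfies $\Pi^N(\mathcal A)\ge e^{-CK}$. Lemma 2 applies to every sample in $\mathcal A$. Translate so that $\Pi$ has mean zero. Then the support of $\Pi$ and the point $\bar X$ lie in the unit ball.

*Step 2: $\Pi$ has few directions of large variance.* Let $d$ eigenvalues of its covariance exceed $\tau=(\log n)^2/n$. We claim that $d\lesssim K$. Apply Lemma 3 to $\mathcal A$.

Project the $Y_i$ onto these $d$ directions and whiten them. The resulting vectors $\xi_i$ satisfy $|\xi_i|^2\le1/\tau$, so

$$E\Big\|\frac1{N'}\sum_i\xi_i\xi_i^T-I\Big\|_F^2\le\frac d{\tau N'}\le\frac{3d}{(\log n)^2}.$$

Thus, with probability $1-o(1)$, we have $\sum_i\langle Y_i,w\rangle^2\ge\frac16(\log n)^2|w|^2$ on a subspace of dimension at least $d/2$.

On the other hand, this sum is at most $C|w|^2\log n$ whenever $w$ is orthogonal to $\bar X$, to the unmatched $Y_i$, and to the exceptional eigenvectors in Lemma 2(b). With probability at least $1/2$, these conditions have codimension $\lesssim K$. The claim follows.

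*Step 3: a fixed center.* Let $U$ be the orthogonal projection whose kernel is spanned by the $d$ directions above and by the expectation of $\bar X$ under $\Pi^N$. Put

$$u=U\bar X=\frac1n\sum_{j\le N}UX_j,\qquad v=\int|Ux|^2\,d\Pi(x)\le1 .$$

Under $\Pi$, the covariance of $UX_1$ has norm at most $\tau$. Apply (F2) with $t=\sqrt n/\log n$. Except with probability $\exp(-\sqrt n/(C\log^2n))\le\frac12\Pi^N(\mathcal A)$,

$$n|u|^2\le qv+O(1/\log n).\tag{14}$$

The unit ball of $\ker U$ has an $n^{-2}$-net of size at most $(3n^2)^{d+1}$. So there are a fixed point $x^*$ of that ball and an event $\mathcal A'\subset\mathcal A$ such that $\log(1/\Pi^N(\mathcal A'))\lesssim K$, and on $\mathcal A'$ both (14) and $|\bar X-u-x^*|\le n^{-2}$ hold.

*Step 4: the margin survives recentering.* Apply Lemma 3 to $\mathcal A'$. Expectations now refer to this coupling and to an independent uniform index $J\in\{1,\dots,N'\}$. Let

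$$\alpha_i=|Y_i-x^*|^2-|Y_i-\bar X|^2=2\langle UY_i,u\rangle-|u|^2+O(n^{-2}).$$

By (14) and (F3),

$$E\alpha_J^2\lesssim n^{-2}.\tag{15}$$

The average of the $UY_i$ has mean squared norm $v/N'$. Put $t^2=nE|u|^2$. Cauchy–Schwarz gives $nE\alpha_J\le2t\sqrt{nv/N'}-t^2+o(1)$. This expression increases for $t\le\sqrt{nv/N'}$, and $t^2\le qv+o(1)$. Hence

$$nE\alpha_J\le\Big(\frac2{\sqrt{1-2\delta}}-q\Big)v+o(1)\le(2-q+4\delta)v+o(1).\tag{16}$$

Since $|Y_i-\bar X|\ge|UY_i-u|$, we have $E|Y_J-\bar X|^2\ge v-o(1)$. All but an expected $o(n)$ of the $Y_i$ occur among the $X_j$. It follows that

$$nE\gamma(Y_J)\ge v+\max\{v_0,(q-2\delta)v\}-o(1).\tag{17}$$

Let $\Xi=(1-1/\log N)\gamma(Y_J)-\alpha_J$. Combining (16) and (17),

$$nE\Xi\ge\max\{v_0,(q-2\delta)v\}-(1-q+4\delta)v-o(1)\ge v_0\,\frac{2q-1-6\delta}{q-2\delta}-o(1).$$

This is where $\beta>1/4$ is essential. The last expression exceeds some $2c_1>0$ that depends only on $\beta$. By (15), $E\Xi^2\lesssim n^{-2}$, so Cauchy–Schwarz gives

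$$P(\Xi\ge c_1/n)\gtrsim1 .\tag{18}$$

*Step 5: conclusion.* Take the matrix $R$ that Lemma 2(a) provides for $X$. Define an $N'\times N'$ matrix $R'$ by copying the entries of $R$ on matched indices. In unmatched rows and columns put zeros, except for the diagonal entries $R'_{ii}=\gamma(Y_i)$.

The hollow Gram matrix of the $Y_i-\bar X$ differs from $R'$ by a matrix of expected rank $\lesssim K$. Moving the center from $\bar X$ to $x^*$ changes the full Gram matrix by rank at most 2, and changes its diagonal by $(\alpha_i)$. So the hollow Gram matrix of the i.i.d. vectors $Y_i-x^*$ differs from

$$R''=R'-\operatorname{diag}(\alpha_i)$$

by a matrix of expected rank $\lesssim K$. Moreover,

$$R''_{JJ}\ge\Xi,\qquad|R''_i|\le\big(|R''_{ii}|+2|\alpha_i|\big)\log N .$$

By (15) and (18), Lemma 4 applies to the vectors $(Y_i-x^*)/2$ and the matrix $R''/4$. We take $z_i=|\alpha_i|/2$, $\gamma=c_1/(4n)$, $k\lesssim K$, and $\ell$ a fixed power of $\log n$. The lemma gives $1/n\lesssim K^2/n^2$, that is, $n\lesssim K^2$. ∎
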